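# The Price of Linear Policies in Optimal Tracking of Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the best linear policy, the usual benchmark in online tracking, can be from the best policy overall. We assume that the plant is linear of order $n$, that the reference comes from a linear generator $z_{k+1}=Sz_k$ of order $p$, and that the stage cost is an arbitrary norm of the tracking error and the input. For every generator, the worst ratio between the two average costs is exactly the time average of $|\operatorname{tr}S^k|$. It equals one only when $S^p=\pm I$, and it is asymptotic to $\sqrt{2p/\pi}$ for generic frequencies. In terms of the plant, the ratio never exceeds $2n+\sqrt n$ and can approach $\lfloor n/2\rfloor$. When both orders are bounded, the worst ratio is $\min\{\sqrt p,\sqrt{n\log 2p},n\}$ up to a factor $n^{o(1)}$. Online gradient descent over memory-augmented policies incurs this loss. Adding nonlinear features of the reference reduces it to a constant only if there are exponentially many of them.

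## 1 Introduction

A linear plant that must follow a sum of sinusoids is normally driven by sinusoids of the same frequencies. Both the feedforward design and the internal model design produce such an input (Huang, 2004). For a quadratic cost nothing is lost, because by Parseval's identity any other frequency only adds to the cost.

Online control has made it possible to work with general convex costs. Adib Yaghmaie & Modares (2023) consider a reference produced by an unknown linear generator. They tune a controller that is linear in past disturbances and references, and they measure its regret against the best linear policy. One reason given for this benchmark, in their Section 5.2, is that linear policies are best when there is no disturbance.

That reason does not extend beyond quadratic costs. If fuel is penalized, a lightly damped oscillator is driven more cheaply by well-timed kicks than by a sinusoid. Kicks contain frequencies that are absent from the reference, so no linear filter of the reference can produce them. This raises the question studied here: *for a given reference generator, how much can the linear benchmark lose?*

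In this paper, we answer the question exactly for norm costs. The worst ratio over all plants and norms is

$$L=\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}|\operatorname{tr}S^k| .$$

The loss therefore depends on arithmetic relations among the frequencies. It vanishes for the generators of repetitive control, while a generic detuning of these generators, however small, raises the ratio to order $\sqrt p$.

We then bound the loss in terms of the plant order, with no dependence on damping, conditioning or the number of inputs. The worst ratio is $\Theta(n)$, but it is at most $n^{1/2+o(1)}$ when $p$ is polynomial in $n$. Finally, we show that the online algorithm pays this price, and that an adversarial disturbance defeats any subexponential enrichment of its policy class.

## 2 Related works

In this section, we review results on tracking benchmarks and on the limits of linear policies.

### 2.1 Benchmarks for optimal tracking

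**Output regulation:** For harmonic signals and quadratic costs, Lindquist & Yakubovich (1997; 1999) construct optimal linear regulators. Recent adaptive designs identify an unknown harmonic generator from noisy data (Li & Weiss, 2026).

**Online control:** Agarwal et al. (2019) obtain $\tilde{\mathcal O}(\sqrt T)$ regret against linear feedback for convex costs, and Adib Yaghmaie & Modares (2023) extend their parameterization to tracking. Goel et al. (2023) convert such regret bounds into competitive ratios for quadratic costs. Xu (2026) obtains regret bounds against general, possibly nonlinear, policy classes. Regret bounds of this kind concern learning a given class, whereas we study the approximation error of the class itself.

### 2.2 Linear versus nonlinear policies

**Known gaps:** Fuel-optimal controls are impulsive (Neustadt, 1964). Injected harmonics improve inverters (Houldsworth & Grant, 1984), and Boche & Farrell (2011) study the limits of reducing signal peaks by extra tones. Nonlinear controllers can beat linear ones in $\ell_1$ control (Stoorvogel, 1995). Bertsimas & Goyal (2012) bound the loss of affine policies in two-stage robust optimization. We know of no earlier formula, or conditioning-free bound, for the loss in tracking a linear generator.

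**Borrowed tools:** The number $L$ is the classical Lebesgue constant of a Fourier projection, and the convolution in Lemma 2 is standard. Our choice of a quadratic metric follows the use of electrical flows in oblivious routing (Goranci et al., 2023). Lemmas 3 and 4(i) adapt the Hankel operator estimates of Boyd & Doyle (1987) and Peller (2003). The stopping argument in Appendix D is motivated by the multi-frequency Calderón–Zygmund decomposition of Nazarov et al. (2010). Theorem 4 is a control counterpart of exponential lower bounds for the uniform approximation property (Bourgain, 1987; Figiel et al., 1988).

## 3 The Price of Linearity in Reference Tracking

*Notations and preliminaries:* The Euclidean, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants that may change between lines. The mean of a sequence is $\mathbb Mf=\lim_T\frac1T\sum_{k=0}^{T-1}f_k$.

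A *trigonometric polynomial* is a finite sum $f_k=\sum_\nu\hat f(\nu)\nu^k$, $k\in\mathbb Z$, with $|\nu|=1$. Its *spectrum* is the set where $\hat f(\nu)=\mathbb M[\nu^{-k}f_k]$ is nonzero. A continuous function of a trigonometric polynomial is almost periodic, so its averages over windows converge to its mean uniformly in the starting time. A *dyadic interval* is a set of integers $[a2^s,(a+1)2^s)$.

### 3.1 Dynamical System and Reference Signal

Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad z_{k+1}=Sz_k,\qquad r_k=Fz_k, \tag{1}$$

where $x_k,r_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $z_k\in\mathbb R^p$. Let $e_k=x_k-r_k$ and $y_k=(e_k,u_k)$.

**Assumption 1 (dynamical system)** *The pair $(A,B)$ is stabilizable.*

**Assumption 2 (reference signal)** *The pair $(S,F)$ is observable. The eigenvalues of $S$ form a set $\Lambda$ of $p$ distinct points on the unit circle, and $z_0$ excites every mode.*

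Every bounded reference from a linear generator has this form up to a decaying term, which does not affect average costs. We call $\Lambda$ *independent* if $\Lambda=\{e^{\pm\mathrm i\omega_j}:j\le p/2\}$, where $\omega_1,\dots,\omega_{p/2},\pi$ are linearly independent over $\mathbb Q$. Almost every choice of frequencies has this property.

**Assumption 3 (disturbance)** *The disturbance is zero or a trigonometric polynomial with spectrum in $\Lambda$.*

**Assumption 4 (cost function)** *The stage cost $c$ is a norm on $\mathbb R^{n+m}$.*

In terms of $y$, the dynamics read

$$(Ry)_k:=e_{k+1}-Ae_k-Bu_k=d_k,\qquad d_k:=Ar_k-r_{k+1}+w_k . \tag{2}$$

The operator $R$ has symbol $R(\nu)=[\nu I-A,\,-B]$, and $d$ has spectrum in $\Lambda$. A *steady state* is a real trigonometric polynomial $\bar y$ with $R\bar y=d$. Its spectrum need not lie in $\Lambda$.

### 3.2 Linear and Unrestricted Policies

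The average cost of an input sequence is $J(u)=\limsup_T\frac1T\sum_{k<T}c(y_k)$. Let $J^*$ be its infimum over all input sequences. Let $J^{\rm lin}$ be its infimum over the *linear policies* $u_k=Kx_k+K_{ff}z_k$ with $A+BK$ stable. The *memory-augmented policies* of Adib Yaghmaie & Modares (2023) are

$$u_k=Kx_k+\sum_{t=1}^{m_w}M^{[t-1]}w_{k-t}+\sum_{s=0}^{m_r-1}P^{[s]}r_{k-s}. \tag{3}$$

**Definition 1** *(Price of linearity). The price $\mathcal P(\Lambda)$ is the least number such that $J^{\rm lin}\le\mathcal P(\Lambda)J^*$ for every instance of Assumptions 1–4 with eigenvalue set $\Lambda$. The price $\mathcal P(n,p)$ is defined likewise over all plants of order at most $n$ and generators of order at most $p$.*

*Problem 1* (Quality of the Linear Benchmark): Determine $\mathcal P(\Lambda)$ and $\mathcal P(n,p)$.

**Remark 1** *Approaching $J^*$ requires no clairvoyance. The signals $r$ and $w$ obey a recurrence of order $p$, so their first $2p$ samples determine their future.*

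## 4 Properties of Linear Tracking Policies

We first show that neither longer memory nor a different feedback gain can improve on $J^{\rm lin}$.

**Lemma 1** *Every steady state satisfies $J^*\le\mathbb Mc(\bar y)$. Moreover, $J^{\rm lin}$ is the infimum of $\mathbb Mc(\bar y)$ over steady states with spectrum in $\Lambda$. It is also the infimum of $J$ over the policies in equation 3, for any fixed stabilizing $K$, any $m_w$, and any $m_r\ge p$.*

**Lemma 2** *Let $V$ be a real scalar trigonometric polynomial with $\hat V=1$ on $\Lambda$. For every input with $J(u)<\infty$, there is a steady state $\bar y$ whose spectrum lies in that of $V$ and which satisfies $\mathbb Mc(\bar y)\le\mathbb M|V|\cdot J(u)$.*

*Proof:* See Appendix A.

Define

$$D_k=\operatorname{tr}S^k=\sum_{\lambda\in\Lambda}\lambda^k,\qquad L(\Lambda)=\mathbb M|D| .$$

**Theorem 1** *For every generator, $\mathcal P(\Lambda)=L(\Lambda)$. This value is approached with $w=0$ by stable single-input plants of order $p$ on which exact tracking is possible.*

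**Corollary 1** *One has $1\le\mathcal P(\Lambda)\le\sqrt p$. In addition:*

1. *$\mathcal P(\Lambda)=1$ if and only if $S^p=I$ or $S^p=-I$.*
2. *If $\Lambda$ is independent, then $\mathcal P(\Lambda)=(1+o(1))\sqrt{2p/\pi}$ as $p\to\infty$.*
3. *If the group generated by $\Lambda$ contains no root of unity other than $1$, then $\mathcal P(\Lambda)\ge(\log p)/C$.*

*Proof:* See Appendix B.

The generators in item 1 produce all $p$-periodic or all $p$-antiperiodic signals. They are the internal models of repetitive control and of odd-harmonic repetitive control. For every other generator, linear policies are suboptimal on some plant.

**Remark 2** *The upper bound extends to any even convex cost that vanishes at the origin and is positive elsewhere. For every input, some linear policy then satisfies $\mathbb Mc(\bar y/L(\Lambda))\le J(u)$; see Appendix A. For the $q$-th power of a norm, $q\ge1$, this gives $J^{\rm lin}\le L(\Lambda)^qJ^*$.*

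The next theorem shows how a small plant limits the loss, even when the reference is very rich.

**Theorem 2** *Let $n,p\ge1$ and $\mu=\min\{\sqrt p,\ \sqrt{n\log 2p},\ n\}$. Then*

$$\lfloor n/2\rfloor\ \le\ \sup_{p}\mathcal P(n,p)\ \le\ 2n+\sqrt n, \tag{4}$$

$$\frac{\mu}{C\sqrt{\log 2n}}\ \le\ \mathcal P(n,p)\ \le\ e^{C\sqrt{\log 2n}}\,\mu . \tag{5}$$

*The lower bounds use a single input and $w=0$.*

*Proof:* See Appendices C–E.

The middle term of $\mu$ comes from time scales. One kick can switch oscillators whose references switch at $s$ widely separated speeds. A linear policy pays separately at each speed and loses a factor of order $\sqrt{ns}$. Building such a reference takes a number of frequencies that grows exponentially with $s$.

## 5 Consequences for online tracking

### 5.1 The memory-augmented algorithm

Algorithm 1 of Adib Yaghmaie & Modares (2023) updates $M,P$ in equation 3 by projected gradient descent. It uses step size $\mathcal O(T^{-1/2})$, memory $\mathcal O(\log T)$, and geometrically decaying bounds on the parameters. Its gains vary in time, but too slowly to escape the linear benchmark.

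**Theorem 3** *Let Assumptions 1–2 hold, let $w=0$, and let $c$ be convex and Lipschitz. The average cost $J_T$ of this algorithm over horizon $T$ satisfies $\liminf_TJ_T\ge J^{\rm lin}$.*

*Proof:* See Appendix F.

The algorithm thus inherits all the lower bounds above. Whenever $J^{\rm lin}>J^*$, its regret against unrestricted policies is linear in $T$.

**Remark 3** *Nonsmoothness is not the cause. The Moreau envelope of a norm is smooth, satisfies the cost assumption of Adib Yaghmaie & Modares (2023), and can be made uniformly close to the norm. All our lower bounds therefore persist for such costs, with arbitrarily small loss.*

### 5.2 Nonlinear features and adversarial disturbances

A natural repair is to add $\sum_{i=1}^N\theta_i\phi_i(k)$ to equation 3. Here the *features* $\phi_i$ are bounded real sequences, for example nonlinear functions of the reference history. The cost remains convex in $(M,P,\theta)$, so gradient descent still applies. We call these policies *enriched*.

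**Theorem 4** *Let $\Lambda$ be independent and let $\epsilon>0$.*

1. *There are at most $3^{p/2}$ features, depending only on $\Lambda$, for which the infimal enriched cost is at most $2J^*$ on every instance.*
2. *There are a stable single-input plant of order $p$, a reference, a norm, and a finite set $\mathcal W$ of disturbances obeying Assumption 3 with the following property. One causal controller has cost at most $1+\epsilon$ for every $w\in\mathcal W$. Yet for any stabilizing $K$ and any $N$ features, some $w\in\mathcal W$ forces every enriched policy to have*
$$J\ \ge\ \frac13\sqrt{\frac{p}{\log\big(2p(N+p)\big)}} .$$

*Proof:* See Appendix F.

Hence $2^{\Theta(p)}$ features are necessary and sufficient for a constant factor, even if they are designed with full knowledge of the plant, cost and reference.

## 6 Examples

### 6.1 Common generators

Table 1 evaluates Theorem 1. Its fourth row is the generator in equation 26 of Adib Yaghmaie & Modares (2023). That generator has eigenvalues $1$ and $e^{\pm\mathrm i\omega}$ with $\cos\omega=3/4$. Since $\omega/\pi$ is irrational, $L$ is the average of $|1+2\cos\theta|$ over the circle.

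Table 1: The price of linearity, in the worst case over plants and norms.

| **Generator** | $\mathcal P(\Lambda)$ |
|---|---|
| All signals of a given integer period | $1$ |
| One sinusoid of irrational period | $4/\pi\approx1.273$ |
| One sinusoid of period 3 | $4/3$ |
| A constant and one sinusoid of irrational period | $1/3+2\sqrt3/\pi\approx1.436$ |
| Two independent sinusoids | $16/\pi^2\approx1.621$ |
| A constant and the first $(p-1)/2$ harmonics of an irrational period | $(4/\pi^2)\log p+\mathcal O(1)$ |

### 6.2 A plant without resonances

The gap does not require light damping. Let $\Lambda$ consist of $n$-th roots of unity, and index the coordinates by $j\in\mathbb Z_n$. Take $A=0$ and $r_k(j)=D_{k-j}$. Let $B$ project orthogonally onto the complement of the vectors $(\lambda^j)_j$, $\lambda\in\Lambda$. Use the cost $\frac1n\sum_j|e(j)|$, plus a vanishingly small input penalty.

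Let $u_k$ be $-n$ times the coordinate vector of index $k+1$. Then $e_{k+1}=u_k$, so the error cost is $1$. In a linear steady state, $x_k(j)$ has time frequencies in $\Lambda$ and space frequencies outside $\Lambda$. It is therefore orthogonal on average to $\operatorname{sgn}D_{k-j}$. Pairing $e=x-r$ with this sign pattern shows that the error cost is at least $L(\Lambda)$. By Jensen's inequality, the factor $L(\Lambda)^q$ in Remark 2 is also sharp for these generators.

## 7 Conclusion

In this paper, we have shown that the worst loss of linear tracking policies under norm costs is the mean of $|\operatorname{tr}S^k|$. We have determined its growth in either order alone up to a constant factor, and its joint growth up to a factor $n^{o(1)}$. We have not been able to remove that last factor. Our upper bounds concern disturbances produced by the reference generator, and a comparison with causal nonlinear policies under arbitrary disturbances is left for future work.

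# A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\bar y=(\bar e,\bar u)$ be a steady state and let $K$ be stabilizing. Under

$$u_k=Kx_k+\big[\bar u_k-K(\bar e_k+r_k)\big], \tag{6}$$

the difference $y-\bar y$ decays exponentially, so $J(u)=\mathbb Mc(\bar y)$.

The coordinates of $z$ span the real trigonometric polynomials with spectrum in $\Lambda$. If $\bar y$ has spectrum in $\Lambda$, the bracket therefore equals $K_{ff}z_k$ for some $K_{ff}$. By observability, it is also a linear function of $r_{k-p+1},\dots,r_k$.

Conversely, a linear or memory-augmented policy gives a stable closed loop driven by signals with spectrum in $\Lambda$. It converges exponentially to a steady state with spectrum in $\Lambda$. ∎

*Proof of Lemma 2.* Since $\sum_{k<T}\|y_k\|=\mathcal O(T)$, there is a sequence of horizons $T\to\infty$ along which $e_T$ is bounded. Refine it so that $\hat y(\nu)=\lim\frac1T\sum_{t<T}\nu^{-t}y_t$ exists for each $\nu$ in the spectrum of $V$. Averaging equation 2 against $\nu^{-t}$ gives $R(\nu)\hat y(\nu)=\hat d(\nu)$. Set

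$$\bar y_k=\sum_\nu\hat V(\nu)\hat y(\nu)\nu^k=\lim_T\frac1T\sum_{t<T}V_{k-t}\,y_t ,$$

where the limit is uniform in $k$. Since $\hat V=1$ on the spectrum of $d$, we have $R\bar y=d$. Applying the triangle inequality and taking the mean in $k$ proves the bound. ∎

A cost as in Remark 2 grows at least linearly, so the same construction applies. Let $L_T=\sup_k\frac1T\sum_{t<T}|V_{k-t}|$, which tends to $\mathbb M|V|$. Jensen's inequality gives

$$c\Big(\frac1{TL_T}\sum_{t<T}V_{k-t}y_t\Big)\le\frac1{TL_T}\sum_{t<T}|V_{k-t}|\,c(y_t).$$

Taking the mean in $k$ and then the limit in $T$, with $V=D$, proves the remark.

# B Proofs of Theorem 1 and Corollary 1

*Upper bound.* Apply Lemma 2 with $V=D$, and then Lemma 1.

*Lower bound.* For $0<\gamma<1$, consider

$$x^\lambda_{k+1}=\lambda\big((1-\gamma)x^\lambda_k+\gamma u_k\big),\quad\lambda\in\Lambda,\qquad c(e,u)=|u|+\sum_{\lambda}|e^\lambda| . \tag{7}$$

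Here $u$ is real and $x^{\bar\lambda}=\overline{x^\lambda}$, so the plant has real order $p$. Its gain from $u$ to $x^\lambda$ at frequency $\nu$ is $\gamma\lambda/(\nu-(1-\gamma)\lambda)$. This equals $1$ at $\nu=\lambda$. At any other $\nu$, it tends to $0$ as $\gamma\to0$.

Let $r$ be the steady response to the input $D$. Every mode occurs in $r$, so Assumption 2 holds, and $e$ is the response to $u-D$. Every steady state therefore satisfies

$$\mathbb M|e^\lambda|\ \ge\ \big|\mathbb M[\lambda^{-k}e_k^\lambda]\big|=|\hat u(\lambda)-1| . \tag{8}$$

If $u$ has spectrum in $\Lambda$, then $|u_k-D_k|\le\sum_\lambda|\hat u(\lambda)-1|$. Thus $J^{\rm lin}\ge\mathbb M|D|$, with equality for the exact tracking input $u=D$.

To bound $J^*$, let

$$W_k=\sum_\lambda|1+\lambda^k|^2=4p-\sum_\lambda|1-\lambda^k|^2,\qquad V=W^N/\mathbb M[W^N].$$

Then $V\ge0$ is a trigonometric polynomial of mean $1$. Since $W_0=4p$ and $W$ is almost periodic, each set $\{W>4p-\delta\}$ with $\delta>0$ has positive lower density. Hence $\mathbb M[V(4p-W)]\to0$ as $N\to\infty$. By Cauchy–Schwarz, $|\hat V(\lambda)-1|^2\le\mathbb M[V(4p-W)]$.

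Fix $N$ such that $\sum_\lambda|\hat V(\lambda)-1|<\epsilon$, and apply $u=V$. As $\gamma\to0$, the cost tends to $1+\sum_\lambda|\hat V(\lambda)-1|$. Therefore $J^*\le1+\epsilon$ for small $\gamma$. ∎

*Proof of Corollary 1.* We have $\mathbb MD^2=p$ and $|D|\le p$, so $1\le L\le\sqrt p$.

If $L=1$, the nonnegative almost periodic sequence $p|D|-D^2$ has mean zero and therefore vanishes. Hence $|D_k|\in\{0,p\}$ for all $k$. By the Vandermonde determinant, $D_k\ne0$ for some $1\le k\le p$. For this $k$, all the numbers $\lambda^k$ equal the same sign. Since $\Lambda$ has $p$ points, $k=p$. Conversely, if $S^p=\pm I$, then $|D_k|$ equals $p$ when $p$ divides $k$ and is zero otherwise.

If $\Lambda$ is independent, Weyl's theorem gives $L=\mathbb E|\sum_{j\le p/2}2\cos\theta_j|$ with independent uniform phases. The sum has variance $p$, so item 2 follows from the central limit theorem and uniform integrability.

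In item 3, the group is free abelian. Weyl's theorem identifies $L$ with the mean of $|\sum_{j\le p}e^{\mathrm i\langle h_j,\theta\rangle}|$ over a torus, for distinct integer vectors $h_j$. McGehee et al. (1981) prove that a sum of $p$ distinct integer harmonics with unimodular coefficients has mean modulus at least $(\log p)/C$. Apply this on the circles $t\mapsto\theta+tv$, where $v$ is an integer vector with distinct $\langle h_j,v\rangle$, and average over $\theta$. ∎

# C Supporting Lemmas

Fix a matrix $\Sigma\succ0$. By stabilizability, $R(\nu)$ has full row rank on the unit circle. The filter $G=\Sigma R^*(R\Sigma R^*)^{-1}$ therefore has a real, exponentially decaying, two-sided impulse response, and $RG=I$. The operator

$$\Pi=\Sigma^{-1/2}GR\,\Sigma^{1/2}$$

is the orthogonal projection of $\ell_2(\mathbb Z;\mathbb R^{n+m})$ with kernel $\mathcal B=\ker R\Sigma^{1/2}$. Its symbol is an orthogonal projection of rank $n$ at each frequency. Its impulse response satisfies $\Pi_{-l}=\Pi_l^T$.

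**Lemma 3** *There are matrices $Q_k$ with $\sum_k\|Q_k\|_F^2\le n$ such that $\Pi_{i-j}=-Q_iQ_j^T$ whenever $i\ge0>j$. Moreover, $\sum_l\|\Pi_l\|_F\le2n+\sqrt n$.*

*Proof:* Let $\mathcal B_0$ consist of those $f\in\mathcal B$ for which the trajectory $\Sigma^{1/2}f$ has $e_0=0$. It has codimension at most $n$ in $\mathcal B$. The restrictions of $f\in\mathcal B_0$ to $k<0$ and to $k\ge0$ both lie in $\mathcal B_0$. Thus the orthogonal projection $P_0$ onto $\mathcal B_0$ does not couple the two half-lines.

Write $I-\Pi=P_0+QQ^T$, where the columns of $Q$ are an orthonormal basis of $\mathcal B\ominus\mathcal B_0$. The block rows $Q_k$ of $Q$ prove the first claim.

For $l\ge1$, take $i=\lfloor l/2\rfloor$ and $j=-\lceil l/2\rceil$. Then $\|\Pi_l\|_F\le\frac12(\|Q_i\|_F^2+\|Q_j\|_F^2)$. Each index is used at most twice, so $\sum_{l\ge1}\|\Pi_l\|_F\le n$. Negative lags contribute equally. Finally, $\Pi_0$ is an average of rank-$n$ projections, so $\|\Pi_0\|_F\le\sqrt n$. ∎

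We next split $\Pi$ by time scale. Let $v_s(l)$ equal $1$ for $|l|\le2^s$, vanish for $|l|\ge2^{s+1}$, and be linear in between. Set $v_{-1}=0$. For an integer interval $\Delta=[\alpha,\beta)$ with $\alpha\ge0$, define

$$\Pi^\Delta_l=\big(v_{\beta-1}(l)-v_{\alpha-1}(l)\big)\Pi_l,\qquad \Pi^s=\Pi^{[s,s+1)},$$

$$n_s=2^s\int_0^{2\pi}\|\Pi^s(\omega)\|_*\,d\omega,\qquad n_\Delta=\sum_{s\in\Delta}n_s .$$

The response $\Pi^\Delta_l$ vanishes for $|l|\ge2^\beta$. The $v_s$ are the coefficients of de la Vallée Poussin kernels, whose normalized $L^1$ norms are at most $3$. Hence the symbol $\Pi^\Delta(\omega)$ is Hermitian, with spectral norm at most $6$ and trace norm at most $6n$.

**Lemma 4** *The following statements hold.*

*(i) $\sum_sn_s\le Cn$.*

*(ii) If $\Delta$ is a single scale or $n_\Delta\le1$, then $\sum_l\|\Pi_l^\Delta\|_F\le C\sqrt{n_\Delta}$.*

*(iii) For each $\Delta=[\alpha,\beta)$, there is $Z_\Delta\succeq0$ with $\operatorname{tr}Z_\Delta\le Cn_\Delta$ such that*

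$$\sum_k\|(\Pi^\Delta f)_k\|^2\le C\sum_{I}\frac{\rho(I)}{2^\alpha}\sum_{j\in I}\frac{f_j^*Z_\Delta f_j}{\rho_j}.$$

*Here $I$ runs over dyadic intervals of length $2^\alpha$, and $f$ is any finitely supported sequence. The weights $\rho_j\ge0$ are positive on the support of $f$, $\rho(I)=\sum_{j\in I}\rho_j$, and $0/0=0$.*

*Proof:* (i) The scales $s=0,1$ contribute at most $Cn$. For $s\ge2$, put $N=2^{s-2}$. On positive lags, $v_s-v_{s-1}$ is a combination of the tents $(1-|l/N-t|)_+$, $t=3,\dots,7$, with coefficients in $[0,1]$.

Write $t=a+a'+1$ with $a,a'\in\{1,2,3\}$. The tent equals $1/N$ times the number of representations $l=i-j$ with $aN\le i<(a+1)N$ and $-(a'+1)N\le j<-a'N$. By Lemma 3, the tent times $\Pi_l$ has symbol

$$-\frac1N\Big(\sum_iQ_ie^{-\mathrm i\omega i}\Big)\Big(\sum_jQ_je^{-\mathrm i\omega j}\Big)^*.$$

Negative lags are symmetric. Cauchy–Schwarz and Parseval give $n_s\le C\sum_{N\le|k|\le4N}\|Q_k\|_F^2$. Summing over $s$ proves (i).

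(ii) The filter $\Pi^s$ has fewer than $2^{s+2}$ taps, each of Frobenius norm at most $2^{-s}n_s$. Thus $\sum_l\|\Pi^\Delta_l\|_F\le4n_\Delta$, which settles the case $n_\Delta\le1$. Parseval gives $\sum_l\|\Pi_l^s\|_F^2\le C2^{-s}n_s$, and Cauchy–Schwarz settles the other case.

(iii) Put $N=2^\alpha$ and $W(\omega)=\Pi^\Delta(\omega)^2$. Divide the circle into $N$ equal arcs $\Theta$. On each arc,

$$W(\omega)\preceq Z^\Theta:=\frac1{|\Theta|}\int_\Theta W+\int_\Theta|W'|,$$

where $|W'|$ is the matrix absolute value. We have $\operatorname{tr}W\le6\|\Pi^\Delta\|_*$ and $\operatorname{tr}|W'|\le12\|(\Pi^\Delta)'\|_*$. Bernstein's inequality, which holds for coefficients in any normed space, gives $\int\|(\Pi^s)'\|_*\le2n_s$. Since $N\le2^s$ for $s\in\Delta$, the matrix $Z_\Delta=\sum_\Theta Z^\Theta$ has trace at most $Cn_\Delta$.

The indicator of $\Theta$ is at most $C/N$ times a translated Fejér kernel. That kernel has coefficients bounded by $1$ and supported on $|l|<N$. Put $\tilde f(\omega)=\sum_jf_je^{-\mathrm i\omega j}$ and $t_j=(f_j^*Z^\Theta f_j)^{1/2}$. Then

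$$\int_\Theta\tilde f^*W\tilde f\le\frac CN\sum_{|i-j|<N}t_it_j\le\frac CN\sum_I\Big(\sum_{j\in I}t_j\Big)^2\le\frac CN\sum_I\rho(I)\sum_{j\in I}\frac{t_j^2}{\rho_j}.$$

Summing over the arcs proves (iii). ∎

# D Proof of the Upper Bounds in Theorem 2

By scaling the cost, it suffices to bound $J^{\rm lin}$ when some input has $J(u)<1$. Let $y$ be its trajectory. Choose horizons $T\to\infty$ along which $e_T$ is bounded. Put $\rho_j=c(y_j)$ on $[0,T)$ and $\rho_j=0$ elsewhere, so that $\rho(\mathbb Z)\le T$ for large $T$.

**Choice of the metric.** Let $\mathcal S$ be the compact convex hull of $\{aa^T:c(a)\le1\}$. Suppose that $\Sigma=\sum_i\pi_ia_ia_i^T\in\mathcal S$ is invertible. Then $v=\sum_i\pi_ia_i(a_i^T\Sigma^{-1}v)$, so

$$c(v)\le\sum_i\pi_i|a_i^T\Sigma^{-1}v|\le\|\Sigma^{-1/2}v\| . \tag{9}$$

The matrices $\frac1T\sum_{0\le j<T}y_jy_j^T/\rho_j$ lie in $\mathcal S$. Pass to a subsequence on which they converge to $\Sigma_0$. Fix $0<\epsilon<1/2$ and an invertible $\Sigma_1\in\mathcal S$. We use Appendix C with $\Sigma=(1-\epsilon)\Sigma_0+\epsilon\Sigma_1$, which does not depend on $T$.

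Put $f_j=\Sigma^{-1/2}y_j$ on $[0,T)$ and $f_j=0$ elsewhere. For large $T$,

$$\sum_jf_jf_j^T/\rho_j\preceq(1+2\epsilon)TI . \tag{10}$$

By Cauchy–Schwarz, every matrix $W$ and set of times $U$ then satisfy

$$\sum_{j\in U}\|Wf_j\|\le\sqrt{(1+2\epsilon)T\rho(U)}\ \|W\|_F . \tag{11}$$

The sequence $\bar y=Gd$ is a steady state with spectrum in $\Lambda$. Let $\bar f=\Sigma^{-1/2}\bar y$ and $X=\mathbb M\|\bar f\|$. Lemma 1 and equation 9 give $J^{\rm lin}\le X$.

The sequence $R\Sigma^{1/2}f$ equals $d\,\mathbb I_{[0,T)}$, apart from the additional terms $e_0$ at time $-1$ and $-e_T$ at time $T-1$. Since the response of $G$ decays exponentially,

$$\sum_{0\le k<T}\|\bar f_k-(\Pi f)_k\|=\mathcal O(1). \tag{12}$$

Equations 11 and 12, with Lemma 3, give $X\le\sqrt{1+2\epsilon}\,(2n+\sqrt n)$. Letting $\epsilon\to0$ proves the upper bound in equation 4.

Corollary 1 supplies the bound $\sqrt p$. It remains to prove that $X\le e^{C\sqrt{\log2n}}\sqrt{n\log2p}$.

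**Step 1: An exceptional set.** Call an interval *heavy* if it is a maximal dyadic interval $I$ with $\rho(I)>6p|I|$. Let $\Omega$ be the union of the heavy intervals, each enlarged by its own length on both sides. Then $|\Omega|\le T/(2p)$.

Each of the at most $p$ Fourier coefficients of $\bar f$ has norm at most $X$. Thus $\|\bar f_k\|\le pX$, and $\sum_{k\in\Omega}\|\bar f_k\|\le TX/2$.

Fix $s_*$, independently of $T$, such that $\Delta_0=[0,s_*)$ satisfies $\sum_l\|\Pi_l-\Pi_l^{\Delta_0}\|_F\le1$. Define

$$\Phi(\Delta,U)=\sum_{k\notin\Omega}\big\|\big(\Pi^\Delta(f\,\mathbb I_U)\big)_k\big\| .$$

Equations 11 and 12 imply

$$TX/2\le\Phi(\Delta_0,\mathbb Z)+2T+o(T). \tag{13}$$

**Step 2: Entropy across scales.** The *cells* are the heavy intervals and the remaining single times. Let $2^{\tau(j)}$ be the length of the cell containing $j$. Let $\tilde\rho$ be $\rho$ averaged over each cell. By maximality, $\tilde\rho\le12p$.

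All sets $U$ below are unions of cells, so $\tilde\rho(U)=\rho(U)$. Let $U_s(k)$ be the average of $\tilde\rho\,\mathbb I_U$ over the dyadic interval of length $2^s$ containing $k$. If $s\ge\tau(k)$, this is also the average of $\rho\,\mathbb I_U$.

For $\Delta=[\alpha,\beta)$, write $g=U_\alpha$ and $h=U_\beta$, and set

$$H(\Delta,U)=\sum_k(g\log g-h\log h)=\sum_k\Big(g\log\frac gh-g+h\Big).$$

The first form shows that $H$ is additive over consecutive scale intervals. In the second form, every term is nonnegative. Fix an integer $b\ge8$. Where $g>bh$, the term is at least $\frac12g\log b$, so

$$\tilde\rho\big(U\cap\{g>bh\}\big)\le2H(\Delta,U)/\log b . \tag{14}$$

Now let $U'\subset U$ have averages $g'\le g$ and $h'\le h$. Then

$$H(\Delta,U')\le\sum_kg'\log(g/h)+\sum_kh'\log(h/h').$$

From $\log(g/h)\ge1-h/g$, we obtain $g'\log(g/h)\le g\log(g/h)-g+h+g'$. Also, $h'\log(h/h')\le h'\log b+h/b$. Therefore

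$$H(\Delta,U')\le H(\Delta,U)+2\rho(U')\log b+\rho(U)/b . \tag{15}$$

For $T\ge2^{s_*}$, all these averages are supported in $[0,3T)$. Using $\tilde\rho\le12p$ and $-h\log h\le1/e$ gives $H(\Delta_0,\mathbb Z)\le CT\log2p$.

**Step 3: A tree of scales.** Partition $\Delta_0$ greedily into consecutive intervals, each of which is a single scale or has $n_\Delta\le1$. Any two neighbours have total weight above $1$, so Lemma 4(i) bounds their number by $Cn$.

Make these intervals the leaves of a tree with root $\Delta_0$. Each internal node is the union of at most $b$ consecutive children, and all leaves have depth $t$. We can choose $b\ge8$ and $t$ such that $\log b$ and $t$ are both at most $C\sqrt{\log2n}$.

Assign a set $U^\Delta$ to each node, beginning with $U^{\Delta_0}=\mathbb Z$. Given $U=U^\Delta$ and a child $\Delta'=[\alpha,\beta)$, split $U$ into three unions of cells:

- the set where $\tau\ge\beta$;
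- the set $U^\flat$ where $\tau\le\alpha$ and $U_\alpha\le bU_\beta$;
- the remainder, which we take as $U^{\Delta'}$.

The first set contributes nothing to $\Phi(\Delta',U)$, because its output is supported in $\Omega$.

For the second set, fix a dyadic interval $I'$ of length $2^\beta$. The sequence $\Pi^{\Delta'}(f\,\mathbb I_{U^\flat\cap I'})$ occupies at most $3\cdot2^\beta$ times. Apply Lemma 4(iii) with the weights restricted to $U^\flat\cap I'$. The squared $\ell_2$ norm of the sequence is at most

$$Cb\,2^{-\beta}\rho(U\cap I')\sum_{j\in I'}f_j^*Z_{\Delta'}f_j/\rho_j .$$

Apply Cauchy–Schwarz over the support and then over $I'$, and use equation 10. This yields

$$\Phi(\Delta',U^\Delta)\le C\sqrt{b\,T\,n_{\Delta'}\,\rho(U^\Delta)}+\Phi(\Delta',U^{\Delta'}). \tag{16}$$

At a leaf, equation 11 and Lemma 4(ii) give $\Phi(\Delta,U^\Delta)\le C\sqrt{Tn_\Delta\rho(U^\Delta)}$.

Let $\sigma_i$ be the sum of $\rho(U^\Delta)$ over the nodes of depth $i$. The function $\Phi$ is subadditive in $\Delta$, and $\sum_{\Delta'}\sqrt{n_{\Delta'}}\le\sqrt{bn_\Delta}$ over the children of $\Delta$. Iterating equation 16 and applying Cauchy–Schwarz at each depth gives

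$$\Phi(\Delta_0,\mathbb Z)\le Cb\sum_{i=0}^t\sqrt{Tn\sigma_i}. \tag{17}$$

**Step 4: Bounding the masses.** Set $\mathcal E_\Delta=H(\Delta,U^\Delta)+\rho(U^\Delta)\log b$. A time in $U^{\Delta'}$ satisfies either $\alpha<\tau<\beta$ or $U_\alpha>bU_\beta$. For each time, the first condition holds for at most one child. Equation 14 and the additivity of $H$ therefore give

$$\sum_{\Delta'}\rho(U^{\Delta'})\log b\le\rho(U^\Delta)\log b+2H(\Delta,U^\Delta)\le2\mathcal E_\Delta .$$

By equation 15,

$$\sum_{\Delta'}\mathcal E_{\Delta'}\le H(\Delta,U^\Delta)+\rho(U^\Delta)+3\sum_{\Delta'}\rho(U^{\Delta'})\log b\le7\mathcal E_\Delta .$$

Hence $\sigma_i\le7^i\mathcal E_{\Delta_0}/\log b\le C7^iT\log2p$. Equations 13 and 17 now give $X\le Cb\,7^{t/2}\sqrt{n\log2p}$. The choice of $b$ and $t$ completes the proof. ∎

# E Proof of the Lower Bounds in Theorem 2

We use numbers $\chi_a$, $0\le a<\ell$, such that $|\sum_a\chi_ae^{-2\pi\mathrm iak/\ell}|\le1$ for every integer $k$. We require $\chi_a=\beta\in(0,1]$ on a set $\mathcal A$ of size $g$. Two choices are needed.

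- Take $\ell=g=\beta=\chi_0=1$.
- Take an odd prime $\ell$, and let $\chi_a$ be the Legendre symbol divided by $\sqrt\ell$. The required bound is the Gauss sum identity. Here $\mathcal A$ is the set of nonzero squares, $g=(\ell-1)/2$ and $\beta=\ell^{-1/2}$.

**The instance.** Fix integers $s\ge1$ and $q\ge2$. Let $N$ tend to infinity through multiples of $\ell(2s+1)$. For $1\le j\le s$ and $0\le a<\ell$, define

$$\lambda_{ja}=\exp\Big(2\pi\mathrm i\Big(\frac a\ell+\frac j{\ell(2s+1)}\Big)\Big).$$

These numbers and their conjugates are all distinct, and $\lambda_{ja}^N=1$. For each $j$ and each $a\in\mathcal A$, the plant has one complex state:

$$x^{ja}_{k+1}=\lambda_{ja}(x_k^{ja}+u_k),\qquad c(e,u)=|u|+\sum_{j,\,a\in\mathcal A}\kappa_j|e^{ja}|,\qquad\kappa_j=\frac{\pi q^{2j}}N .$$

The plant is controllable and has real order $2sg$.

By Jackson's theorem in $L^1$, there is a real trigonometric polynomial $h_j(t)$ of degree at most $q^{2j+1}$ within distance $Cq^{-2j-1}$ of $\operatorname{sgn}\sin t$ in $L^1[0,2\pi]$. Take

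$$r_k^{ja}=\tfrac N2\lambda_{ja}^k\,h_j(\pi k/N).$$

The spectrum $\Lambda$ consists of clusters of at most $3q^{2j+1}$ points. As $N\to\infty$, they shrink to the points $\lambda_{ja}$, $a\in\mathcal A$, and their conjugates. In particular, $|\Lambda|\le6sg\,q^{2s+1}$.

**A cheap input.** Let $u_k^*=(-1)^{k/N}N$ when $N$ divides $k$, and let $u_k^*=0$ otherwise. Then $\mathbb M|u^*|=1$. A corresponding steady state is $x_k^{*ja}=\frac N2\lambda_{ja}^k\varsigma_k$, where $\varsigma$ is the $2N$-periodic square wave equal to $1$ on $\{1,\dots,N\}$ and to $-1$ on $\{N+1,\dots,2N\}$. For large $N$, we have $\kappa_j\mathbb M|e^{*ja}|\le C/q$. Hence

$$J^*\le1+Csg/q . \tag{18}$$

**Linear policies.** On $\mathbb R/2\pi\mathbb Z$, define

$$\psi_j(t)=(1-q^{2j}|t|)_+-(1-q^{2j}|t-\pi|)_+ .$$

These tents are nested, so $\sum_{j=1}^s|\psi_j-\psi_{j+1}|\le1$. Put $I_{ja}(u,\psi)=\mathbb M[\lambda_{ja}^{-k}\psi(\pi k/N)u_k]$. Let $(e,u)$ be a steady state with spectrum in $\Lambda$.

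For $a\in\mathcal A$, the sequence $\lambda_{ja}^{-k}(u_k-u_k^*)$ is the forward difference of $\lambda_{ja}^{-k}(e_k^{ja}-e_k^{*ja})$. Also, $I_{ja}(u^*,\psi_j)=1$. Summation by parts gives

$$|I_{ja}(u,\psi_j)-1|\le\kappa_j\mathbb M|e^{ja}|+C/q . \tag{19}$$

Next expand $u$ into its frequencies, using $|\hat u(\nu)|\le\mathbb M|u|$. For a fixed Lipschitz $\psi$ and a unimodular $\zeta\ne1$, summation by parts gives $|\mathbb M[\zeta^k\psi(\pi k/N)]|=\mathcal O(1/(N|\zeta-1|))$. Clusters not centred at $\lambda_{ja}$ therefore contribute $o(1)\mathbb M|u|$ to $I_{ja}$. For $a\notin\mathcal A$, this accounts for every cluster.

For $a\in\mathcal A$, the remaining cluster has at most $3q^{2j+1}$ points, and $\mathbb M|\psi_{j+1}(\pi k/N)|\to q^{-2j-2}/\pi$. For large $N$,

$$|I_{ja}(u,\psi_{j+1})|\le(C/q)\,\mathbb M|u| . \tag{20}$$

Since $|\sum_a\chi_a\lambda_{ja}^{-k}|\le1$ and the tents are nested, equations 19 and 20 imply

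$$\mathbb M|u|\ge\Big|\sum_{j,a}\chi_aI_{ja}(u,\psi_j-\psi_{j+1})\Big|\ge\beta sg-\sum_{j,\,a\in\mathcal A}\kappa_j\mathbb M|e^{ja}|-\frac{Csg}q\big(1+\mathbb M|u|\big).$$

Choose $q=\lceil Csg/\epsilon\rceil$. Together with equation 18, this gives

$$J^{\rm lin}/J^*\ge(\beta sg-\epsilon)/(1+\epsilon)^2 . \tag{21}$$

**Choice of parameters.** The first choice of $\chi$, with $s=\lfloor n/2\rfloor$ and $\epsilon\to0$, proves the lower bound in equation 4.

For equation 5, fix $\epsilon=1/4$. Whenever $2sg\le n$, we have $|\Lambda|\le(2n)^{C_1s}$ for an absolute constant $C_1$. Set

$$s=\min\Big\{\lfloor n/2\rfloor,\ \Big\lfloor\frac{\log p}{C_1\log2n}\Big\rfloor\Big\}.$$

If $s\ge1$, use the second choice of $\chi$ with the largest prime $\ell\le n/s+1$. Then $\ell\ge3$ and $2sg\le n$. By Bertrand's postulate, $\beta sg\ge s\sqrt\ell/3\ge\sqrt{ns}/C$. Equation 21 gives the claim.

If $s=0$, then $\mu\le C\sqrt{\min(n,p)\log2n}$. Theorem 1 uses a plant of the same order as the generator, so Corollary 1 gives $\mathcal P(n,p)\ge\sqrt{\min(n,p)}/C$. This again gives the claim. ∎

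# F Proofs of Theorems 3 and 4

*Proof of Theorem 3.* With $w=0$, the algorithm plays $u_k=Kx_k+\Gamma_kz_k$, where $\Gamma_k=\sum_{s\le\min(k,m_r-1)}P_k^{[s]}FS^{-s}$. The geometric constraints bound $\Gamma_k$ uniformly in $k$ and $T$. The subgradients are bounded by a power of $\log T$, and projection is nonexpansive. Hence $\sum_{k<T}\|\Gamma_{k+1}-\Gamma_k\|_F=o(T)$.

For a frozen gain $\Gamma$, write the steady state as $\bar x_k=X(\Gamma)z_k$ and $\bar y_k=Y(\Gamma)z_k$. Both maps are affine in $\Gamma$. The difference $x_k-X(\Gamma_k)z_k$ obeys a stable recursion driven by $(X(\Gamma_k)-X(\Gamma_{k+1}))z_{k+1}$. Thus $\sum_{k<T}\|y_k-Y(\Gamma_k)z_k\|=o(T)$.

Freezing $\Gamma_k$ on blocks of a fixed length $N$ changes the total cost by a further $o(T)$. As $N\to\infty$, the average of $c(Y(\Gamma)z_k)$ over a block converges to its mean, which is at least $J^{\rm lin}$. The convergence is uniform in the starting time and, by equicontinuity, over bounded $\Gamma$. Let $T\to\infty$ and then $N\to\infty$. ∎

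*Proof of Theorem 4.* For item 1, take

$$V_k=\prod_j(1+\cos k\omega_j)-\prod_j(1-\cos k\omega_j).$$

Independence gives $\hat V=1$ on $\Lambda$ and $\mathbb M|V|\le2$. The spectrum of $V$ has at most $3^{p/2}$ points. Use its real sinusoids as features, and apply Lemma 2 and equation 6.

For item 2, use the instance of Appendix B. For $\sigma\in\{\pm1\}^{p/2}$, define

$$D_k^\sigma=\sum_j2\sigma_j\cos k\omega_j,\qquad w_k^\sigma=B(D_k-D_k^\sigma).$$

Under $w^\sigma$, the error is the response to $u-D^\sigma$. By Kronecker's theorem, $D^\sigma$ is a uniform limit of time shifts of $D$. A limit point of the corresponding shifts of the input $V$ from Appendix B has cost at most $1+\epsilon$. A causal controller can identify $\sigma$ from $p$ disturbance samples and then apply that input.

Now fix $K$ and the features. Extend $\mathbb M$ to all bounded sequences by taking limits of averages along a fixed free ultrafilter. The extension is positive, linear, shift invariant, and at most the limit superior of the averages.

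Up to decaying transients, the inputs of all enriched policies, for all $\sigma$, lie in one space $\mathcal U$ of dimension at most $N+p$. It is spanned by the sinusoids of $\Lambda$ and by the closed-loop input responses to the features.

Factor out the sequences with $\mathbb M|u|=0$, and choose an Auerbach basis $\xi_i$ for the norm $\mathbb M|\cdot|$. Thus $\mathbb M|\xi_i|=1$, and the coordinates of each $u$ are at most $\mathbb M|u|$ in modulus. Put $\Xi=\sum_i|\xi_i|$. Then $\mathbb M\Xi\le N+p$, and $|u|\le\Xi\,\mathbb M|u|$ up to a sequence of zero mean modulus.

Let $t=2\sqrt{p\log(2p(N+p))}$. For uniformly random $\sigma$ and each $k$, Hoeffding's inequality gives

$$\Pr\big(|D_k^\sigma|>t\big)\le2e^{-t^2/4p}=\frac1{p(N+p)} .$$

Some $\sigma$ therefore satisfies $\mathbb M[\Xi\,\mathbb I_{|D^\sigma|>t}]\le1/p$. Since $|D^\sigma|\le p$, every $u\in\mathcal U$ then obeys

$$\mathbb M[uD^\sigma]\le(t+1)\,\mathbb M|u| .$$

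By shift invariance, equation 8 holds for bounded inputs, with $1$ replaced by the coefficient $\hat D^\sigma(\lambda)=\pm1$. Summing over $\lambda$ gives $\mathbb M[uD^\sigma]\ge p-\sum_\lambda\mathbb M|e^\lambda|$. The two inequalities imply $p\le(t+1)J(u)$. Since $t+1\le3t/2$, the stated bound follows. ∎
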